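# On Closed Form Maximum Likelihood under Multiple Imputation: An Abel–Ruffini Theorem for Analytic Non-Exponential Families

Claude

*Autonomous unpublished manuscript*

## Summary

With $m$ imputations, the M-step of a stochastic EM algorithm maximizes an average of $m$ complete-data loglikelihoods. We consider real analytic models with $k$ parameters, continuous latent data and nonsingular missing information. If a nondegenerate maximizer is solvable by radicals for a single $m\ge 2\binom{k+5}{5}-1$, we prove that the model is a possibly curved exponential family. For $k=1$ the bound is 11, and it is sharp. Under a further continuation condition, and for large $m$ along bounded sequences of imputations with a limiting distribution, the conclusion extends to formulas containing logarithms, special functions and integrals. We also show that, for $m\ge 2q+1$, the maximizer can be computed analytically from $q$ adaptively chosen averages only in an exponential family of order at most $q$. All three results apply equally to ordinary maximum likelihood with sample size $m$.

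**Keywords:** EM algorithm, non-exponential family, solvability by radicals, monodromy, combining rule

## 1 Introduction

Stochastic versions of the EM algorithm replace the E-step by simulation. The Stochastic EM (SEM, Celeux and Diebolt 1985) imputes the latent data once per iteration, and the Monte Carlo EM (Wei and Tanner 1990) imputes them $m$ times. Ip (2002) argues that single imputation has a computational advantage outside exponential families, because a closed form M-step may be lost when $m>1$. He does not say whether it must be lost. Since the M-step is a maximum likelihood (ML) problem with sample size $m$, the underlying question is whether closed form ML estimation in large samples is confined to exponential families.

The classical characterizations do not answer this. The theorem of Darmois (1935), Koopman (1936) and Pitman (1936) assumes a sufficient statistic, and an ML estimate need not be sufficient. Characterizations in the tradition of Gauss prescribe the estimator in advance; see Duerinckx, Ley and Swan (2014). Algebraic work such as Huh (2014) concerns models inside exponential families.

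Outside exponential families, the results we know treat one model at a time. Ferguson (1978) solves the Cauchy location-scale problem for sample sizes 3 and 4. Okamura and Otobe (2021) show by computer algebra that radicals do not suffice for sizes 5, 6 and 7, and conjecture the same for all larger sizes. Améndola, Drton and Sturmfels (2015) prove that ML estimates for normal mixtures are transcendental, which by itself does not exclude a formula involving logarithms.

This paper treats general real analytic models with nonsingular information. Theorem 1 shows that, outside exponential families, no nondegenerate maximizer is solvable by radicals once $m$ reaches a bound depending only on the number of parameters. Theorem 2 excludes much more general formulas for large $m$, under an added continuation condition. Theorem 3 determines, for $m$ large relative to the number of averages, how many averages over the imputations are needed to compute the M-step exactly.

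## 2 The M-step with Multiple Imputations

Fix the observed data $y$, and let $\ell(z,\theta)=\log p(y,z\mid\theta)$, where $z$ denotes the latent data. Throughout, $\ell$ is real analytic on $Z\times\Theta$, where $Z\subset\mathbb R^d$ and $\Theta\subset\mathbb R^k$ are open and connected. Write $s=\nabla_\theta\ell$ and $E=\partial s/\partial z$. Given imputations $\mathbf z=(z_1,\dots,z_m)$, the algorithm maximizes

$$Q(\theta;\mathbf z)=\frac1m\sum_{j=1}^m\ell(z_j,\theta).\tag{1}$$

An *M-step for $m$ imputations* is an analytic map $F$, defined on a nonempty connected open set $O\subset Z^m$, such that $F(\mathbf z)$ is a stationary point of (1) with negative definite Hessian $H$. By the implicit function theorem, every nondegenerate local maximum lies on such a map, and

$$dF=-\frac1m H^{-1}\sum_{j}E(z_j,F)\,dz_j .\tag{2}$$

One may also read $\ell$ as the log density of one observation and $m$ as the sample size. Nothing below distinguishes the two readings. We use the following condition.

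**(C1)** For each $\theta\in\Theta$, no nontrivial linear combination of the components of $s(\cdot,\theta)$ is constant on $Z$.

When the score has finite variance, (C1) says that the missing information is nonsingular. In the second reading, it says the same of the Fisher information.

The *order* of the model is the least $q$ for which

$$\ell(z,\theta)=a(z)+b(\theta)+\sum_{i=1}^q\eta_i(\theta)T_i(z),$$

and is infinite if there is no such $q$. Finite order means that the model for $z$ given $y$ is a possibly curved exponential family on $Z$.

A *formula of degree $D$* is a finite list $\psi_1,\psi_2,\dots$ of holomorphic germs at some point of $O$. It begins with the coordinates of $\mathbf z$, and each later member is one of the following:

1. an entire function of earlier members, or a quotient of two earlier members;
2. a root of a monic polynomial of degree at most $D$ whose coefficients are earlier members;
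3. an integral, meaning that $d\psi=\sum a_i\,db_i$ with $a_i,b_i$ earlier members.

We say that $F$ *has* such a formula if all its coordinates occur in the list. The length of the list is unrestricted, and the list may depend on $m$ and $y$. Degree 1 already allows exponentials, logarithms, roots of every order, inverse trigonometric functions, and the gamma, digamma and error functions.

We say that $F$ is *solvable by radicals* if constants, arithmetic operations and $n$-th roots suffice. Such an $F$ is algebraic and has a formula of degree 1.

**Example.** Let $\rho'(t)=\arctan(e^t)-\pi/10$. Then $\rho$ is convex and $e^{-\rho}$ is integrable. The scale family with density proportional to $z^{-1}\exp\{-\rho(\log(z/\theta))\}$, for $z,\theta>0$, has

$$s(z,\theta)=\frac1\theta\Big\{\arctan\frac z\theta-\frac\pi{10}\Big\},\qquad E(z,\theta)=\frac1{z^2+\theta^2}.$$

Condition (C1) holds. The order is infinite, because the functions $E(\cdot,\theta)$ are linearly independent. For $m=1$ the M-step is $z\cot(\pi/10)$. For $m=10$ it solves $\sum_j\arctan(z_j/\theta)=\pi$, so that $\prod_j(\theta+iz_j)$ is real. With $e_p$ the elementary symmetric polynomials of $\mathbf z$, this gives

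$$e_1\theta^8-e_3\theta^6+e_5\theta^4-e_7\theta^2+e_9=0 .$$

This is a quartic in $\theta^2$. Hence a non-exponential family can remain solvable by radicals with ten imputations.

## 3 Non-solvability Results

Put $m_r=2\binom{k+r}{r}-1$.

**Theorem 1.** *Suppose that (C1) holds and the order is infinite. If $m\ge m_5$, no M-step for $m$ imputations is solvable by radicals. More generally, if $r\ge5$ is prime and $m\ge m_r$, no algebraic M-step has a formula of degree less than $r$.*

For $k=1$ we have $m_5=11$, and the Example shows that this cannot be lowered. For $k=2$ we have $m_5=41$. In particular, the Cauchy location-scale estimate is not solvable by radicals, in the above sense, for any sample size from 41 on. The bound does not depend on the dimension of the latent data.

For transcendental formulas we add a condition at a point $\theta_0\in\Theta$.

**(C2)** There is a complex ball $U$ about $\theta_0$ such that each entry of $E$ satisfies a nontrivial polynomial equation with coefficients holomorphic on $\mathbb C^d\times U$. Positive coordinates of $z$ may first be replaced by their logarithms.

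This holds whenever $E$ extends meromorphically to $\mathbb C^d\times U$ in such coordinates. The Weibull, logistic, Student and normal mixture models are examples.

**Theorem 2.** *Let $z_1,z_2,\dots$ lie in a compact subset of $Z$, with empirical distributions converging weakly to $P$. Let $\theta_0$ be a nondegenerate local maximizer of $\int\ell(z,\theta)\,P(dz)$. For large $m$, let $F_m$ be an M-step defined at $(z_1,\dots,z_m)$ whose value there tends to $\theta_0$. Suppose that (C1) and (C2) hold and the order is infinite. Then, for every $D$ and all sufficiently large $m$, $F_m$ has no formula of degree $D$.*

Consider the right-censored Weibull model with unknown shape and scale, the non-exponential example mentioned by Ip (2002). Suppose there is at least one censored lifetime and there are two distinct uncensored ones. The loglikelihood is strictly concave in a suitable parametrization, and there is one M-step, defined on all of $Z^m$. Theorem 2 shows that for large $m$ it has no formula of degree $D$ on any open set of imputations.

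The idea of both proofs is to move the imputations into the complex domain while the stationary point stays fixed, until $r$ stationary points collide. Small loops around the collision then permute these points in every possible way, which a formula cannot do.

We say that a germ has *property $(P_r)$* if it continues analytically along some path to one of $r$ distinct germs $F^1,\dots,F^r$ at a common point, and every permutation of these germs is produced by continuation along some loop. All analytic continuations of such a germ share the property.

We use one transversality fact.

**(T)** Suppose a point on a path depends submersively on a parameter and on time. Then, for almost every parameter, the path misses the zeros of a given nonzero holomorphic function.

Indeed, the zeros form a countable union of submanifolds of real codimension at least two. Their preimage therefore projects to a null set of parameters.

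The first lemma is Arnold's topological form of Abel's theorem, as developed by Khovanskii (2014). Esterov and Gusev (2014) apply this method to generic polynomial systems. We include a proof for our class of formulas.

**Lemma 1.** *If $r\ge 5$ is prime and $F$ has property $(P_r)$, then $F$ has no formula of degree $D<r$.*

**Proof.** Suppose it has one. Small perturbations do not affect continuation, so we may take the path and the loops to be polygons whose vertices vary in small balls. A *walk* is the path followed by a finite word in the loops and their inverses.

We claim that, for almost every choice of vertices, the whole list continues along every walk. There are countably many walks, so we treat one and use induction. Assume that $\psi_1,\dots,\psi_{i-1}$ continue for an open set of vertices of full measure. An entire function or an integral then continues as well. A quotient or a root has a minimal polynomial over $\mathbb C(\psi_1,\dots,\psi_{i-1})$. After clearing denominators, it continues as long as the leading coefficient and the discriminant do not vanish. The claim follows from (T).

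The free group $\Gamma_0$ on the loops now acts on the resulting branches of the list. Let $\Gamma_i$ be the subgroup fixing every branch of $(\psi_1,\dots,\psi_i)$.

- If $\psi_i$ is a coordinate or is of type 1, then $\Gamma_i=\Gamma_{i-1}$.
- For type 2, $\Gamma_i$ contains the $D!$-th power of every element of $\Gamma_{i-1}$.
- For type 3, $\Gamma_{i-1}$ acts by adding periods, so $\Gamma_i$ contains its commutators.

The alternating group on $r$ letters is generated by its commutators. It is also generated by the $D!$-th powers of its $r$-cycles. By induction, every $\Gamma_i$ induces all even permutations of $F^1,\dots,F^r$. But the last $\Gamma_i$ fixes these germs, a contradiction. $\square$

Let $V$ be the complex span of the constants and the functions $\ell(z,\cdot)-\ell(z',\cdot)$, for $z,z'\in Z$. It is closed under conjugation, and it is infinite dimensional exactly when the order is infinite. The next lemma adapts the classical fact that a linear differential system of infinite type has a complex characteristic direction (see Spencer 1969).

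**Lemma 2.** *Suppose the order is infinite. For almost every $\theta^*\in\Theta$ there are a nonzero $\xi\in\mathbb C^k$ and functions $f_1,f_2,\dots\in V$ such that*

$$f_p(\theta^*+w)=(\xi^Tw)^p+O(|w|^{p+1}).$$

**Proof.** Let $\mathcal T_p(\theta)f$ be the Taylor polynomial of degree at most $p$ of $f\in V$ at $\theta$. The rank of $\mathcal T_p(\theta)$ is maximal outside a proper analytic set. Choose $\theta^*$ where all these ranks are maximal, and hence locally constant. Let $G_p$ be the space of homogeneous polynomials of degree $p$ in the image of $\mathcal T_p(\theta^*)$.

We first show that $\partial_iG_{p+1}\subset G_p$. Let $\mathcal T_{p+1}(\theta^*)f=R\in G_{p+1}$. By constancy of the rank, near $\theta^*$ we can write

$$\mathcal T_p(\theta)f=\sum_l c_l(\theta)\,\mathcal T_p(\theta)g_l,$$

with fixed $g_l\in V$ and smooth $c_l$ vanishing at $\theta^*$. Differentiation at $\theta^*$ gives $\partial_iR=\sum_l\partial_ic_l(\theta^*)\,\mathcal T_p(\theta^*)g_l$. Thus $\partial_iR\in G_p$.

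It follows that the forms $\pi$ of degree $p$ with $\pi(\partial)G_p=0$, taken over all $p$, span a homogeneous ideal. Since $V$ is an infinite dimensional space of analytic functions, $G_p\neq0$ for infinitely many $p$. By the Nullstellensatz, the ideal has a common zero $\xi\ne0$. For each such $\pi$ we have $\pi(\partial)(\xi^Tw)^p=p!\,\pi(\xi)=0$. By duality, $(\xi^Tw)^p\in G_p$. $\square$

For a function $\phi$ on $Z$, let $\omega_\phi$ be the differential of $\mathbf z\mapsto\sum_j\phi(z_j)$. We need a fact about general position.

**(G)** Suppose a space of analytic functions on $Z$ has dimension $p$ modulo constants. Then the map $\phi\mapsto(d\phi(z_1),\dots,d\phi(z_n))$ has rank at least $\min(n,p)$ outside a proper analytic subset of $Z^n$.

To see this, choose the points one at a time, each raising the rank.

**Lemma 3.** *Let $t:O\to\mathbb R^q$ be analytic of constant rank $n$, where $m\ge2n+1$. For each value $\tau$ of $t$, let $W_\tau$ be a finite dimensional space of analytic functions on $Z$. Suppose that at every $\mathbf z\in O$,*

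$$\{\omega_\phi:\phi\in W_{t(\mathbf z)}\}=\operatorname{span}(dt_1,\dots,dt_q).$$

*If $\phi\in W_{t(\mathbf z)}$ and $\omega_\phi=0$ at $\mathbf z$, then $\phi$ is constant.*

**Proof.** Some $n$ of the points $z_j$ carry the rank of $dt$. On the level set through $\mathbf z$, the other $m-n\ge n+1$ points therefore range over an open set. By (G), $W_{t(\mathbf z)}$ has dimension at most $n$ modulo constants. Since $\phi\mapsto\omega_\phi$ has rank $n$, its kernel consists of constants. $\square$

Fix a prime $r\ge5$. Given $\theta^*\in\Theta$, we shift the parameter so that $\theta^*=0$ and use the following notation.

Let $X$ be the Riemann domain of all germs obtained by continuing $s$ along paths $(z(t),0)$ in $\mathbb C^d\times\mathbb C^k$. It is a connected complex manifold that contains $Z$ and has $z$ as a local coordinate. For $x\in X$, let $L_x$ be the germ at $0$ with gradient $s(x,\cdot)$ and $L_x(0)=0$. Let $J(x)$ be its Taylor polynomial of degree at most $r$.

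Let $A$ be the complex affine hull of $J(X)$. By the identity theorem it is also the hull of $J(Z)$. Its dimension $N$ is at most $\binom{k+r}r-1$, so

$$m_r\ge 2N+1,\qquad m_r\ge\max(N,k)+2k.\tag{3}$$

Finally, define $\sigma_m:X^m\to A$ by $\sigma_m(\mathbf x)=m^{-1}\sum_jJ(x_j)$.

**Lemma 4.** *Assume (C1), and let $F$ be an M-step with $m\ge m_r$. After $O$ is shrunk, $F$ is a submersion. Moreover, for every $\theta^*\in F(O)$ and every proper analytic subset $Z_0$ of $Z$, the level set $\{F=\theta^*\}$ contains a point $\mathbf z^\circ$ such that:*

- *no $z_j^\circ$ lies in $Z_0$;*
- *any $k$ of the matrices $E(z_j^\circ,\theta^*)$ jointly have rank $k$;*
- *any $N$ of the differentials $dJ(z^\circ_j)$ jointly have rank $N$.*

**Proof.** Shrink $O$ so that $F$ has constant rank. By (2), Lemma 3 applies with $t=F$ and with $W_\theta$ spanned by the components of $s(\cdot,\theta)$. Condition (C1) then shows that the rank is $k$.

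At a point of the level set, some $k$ of the $z_j$ carry this rank, and the others can be moved freely. By (G), we can place the others so that any $k$ of them carry rank $k$. Near this new point, the level set projects submersively onto any $m-2k$ of the $z_j$. By (3) and (G), each of the finitely many requirements holds on a dense open subset of this part of the level set. $\square$

The next lemma produces the collision.

**Lemma 5.** *Suppose the conclusion of Lemma 2 holds at $\theta^*=0$. Let $a^\circ\in A$ have zero linear part and a real negative definite Hessian at $0$. Then there is a polygonal path $a:[0,1]\to A$, starting at $a^\circ$, with the following property for every $m$.*

*Let $\mathbf x(t)$ be a path in $X^m$ with $\sigma_m(\mathbf x(t))=a(t)$. Let $I,I'$ be disjoint index sets whose union omits at least one index. Suppose that, at $\mathbf x(1)$, $\sigma_m$ is a submersion as a function of either group of variables alone. Then the germ of stationary points of $\sum_jL_{x_j}$ that equals $0$ at $\mathbf x(0)$ has property $(P_r)$.*

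**Proof.** *Step 1: the path.* Take complex linear coordinates $\theta=(u,v)$ with $u=\xi^T\theta$. We first arrange that the Hessian in $v$ is nonsingular. For $k=1$ there is nothing to do.

Let $H$ be the Hessian of $a^\circ$. The Hessian of $a^\circ+\tau\bar f_2$ is $H_\tau=H+2\tau\bar\xi\bar\xi^T$. For small $\tau$, its restriction to $\{u=0\}$ is nonsingular provided that $\xi^TH_\tau^{-1}\xi\ne0$. The derivative of this quantity at $\tau=0$ is $-2(\bar\xi^TH^{-1}\xi)^2$, which is nonzero because $H$ is definite. So a suitable $\tau$ exists.

For a germ $L$ with zero linear part and nonsingular Hessian in $v$, let $v(u)$ solve $\partial_vL=0$ with $v(0)=0$. Call $\varphi(u)=L(u,v(u))$ the *profile* of $L$. The profile is also defined for nearby germs. A variation $\dot L$ changes it by

$$\dot\varphi(u)=\dot L(u,v(u)).\tag{4}$$

For $p\ge2$, adding $cf_p$ to $L$ preserves the Hessian in $v$ at $0$. By (4), it adds $cu^p+O(u^{p+1})$ to the profile. We can therefore choose $c_2,\dots,c_r$ successively so that $a^\circ+\tau\bar f_2+\sum_pc_pf_p$ has profile $O(u^{r+1})$. Let $a^*\in A$ be its Taylor polynomial of degree at most $r$. By (4), $a^*$ also has profile $O(u^{r+1})$.

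Let $A_0\subset A$ be the affine subspace on which the linear part vanishes. On the complex line through $a^\circ$ and $a^*$, the Hessian determinant has finitely many zeros. Let $a(t)$ be a polygon in this line from $a^\circ$ to $a^*$ that avoids them for $t<1$.

Along $\mathbf x(t)$, for $t<1$, the point $0$ is a nondegenerate stationary point, so our germ continues. Near $\mathbf x(1)$, the set $\sigma_m^{-1}(A_0)$ is a connected complex manifold. The subset $\mathcal G$ on which the Hessian is nonsingular is nonempty, hence connected and dense. The germ continues throughout $\mathcal G$, with value $0$.

*Step 2: a collision of exactly $r$ points.* On the fibre $\{\sigma_m=a^*\}$, the profile of $m^{-1}\sum_jL_{x_j}$ is $O(u^{r+1})$. By (4), its coefficient of $u^{r+1}$ is a constant plus $m^{-1}\sum_jh(x_j)$. Here $h(x)$ is the homogeneous part of degree $r+1$ of $L_x$, evaluated at $(1,v'(0))$. The vector $v'(0)$ depends only on $a^*$.

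Suppose this coefficient vanished on the whole fibre near $\mathbf x(1)$. At each point there, we would have a linear functional $\lambda$ on $A-A$ with

$$dh(x_j)=\lambda\circ dJ(x_j)\quad\text{for all }j.$$

The points indexed by $I$ determine $\lambda$. Hold them fixed, move a point outside $I\cup I'$ freely, and adjust the points in $I'$ to stay on the fibre. It follows that $dh=\lambda\circ dJ$ on an open subset of $X$, and so on all of $X$.

Now write $f_{r+1}=\sum_i\alpha_iL_{z_i}$ with $\sum_i\alpha_i=0$. Then $\sum_i\alpha_iJ(z_i)=0$, whereas $\sum_i\alpha_ih(z_i)=1$. This is a contradiction. Hence the coefficient is nonzero at some point $\mathbf x^\sharp$ of the fibre, as close to $\mathbf x(1)$ as we wish.

*Step 3: all permutations occur.* For $\mathbf x$ near $\mathbf x^\sharp$, the Weierstrass preparation theorem gives

$$\varphi_{\mathbf x}'(u)=e_{\mathbf x}(u)\{u^r+\beta_{r-1}(\mathbf x)u^{r-1}+\dots+\beta_0(\mathbf x)\},$$

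where $e_{\mathbf x}$ has no zeros and $\beta(\mathbf x^\sharp)=0$. At $\mathbf x^\sharp$, a variation satisfies $\dot\varphi'\equiv e\sum_i\dot\beta_iu^i$ modulo $u^r$.

Since $\sigma_m$ is a submersion, for each $p=1,\dots,r$ some variation of $\mathbf x$ changes $\sigma_m$ by the Taylor polynomial of $f_p$. By (4), it gives $\dot\varphi'=pu^{p-1}+O(u^p)$. These variations span the polynomials modulo $u^r$. Thus $\beta$ is a submersion, and $\beta_0,\dots,\beta_{r-1}$ are part of a local coordinate system.

Take a point of $\mathcal G$ very close to $\mathbf x^\sharp$. There $u=0$ is a simple root. Perturb the point slightly so that all $r$ roots are simple. The roots lie in a small disc, and they correspond to $r$ nondegenerate stationary points, one of which continues our germ. Any permutation of the roots is achieved by moving them in the disc without collision. This motion is a loop in $\beta$, and hence a loop in $\mathbf x$. $\square$

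It remains to lift the path $a(t)$ to $X^m$. We call a holomorphic germ *Nash* if it is algebraic over the rational functions. Nash germs are closed under arithmetic, composition, differentiation and the implicit function theorem.

**Proof of Theorem 1.** Let $F$ be algebraic and $m\ge m_r$. By Lemma 1, it suffices to prove $(P_r)$.

*Step 1: the score continues along generic paths.* Take $\mathbf z^\circ$ as in Lemma 4, and let $I$ be any set of $N$ indices. Write $\mathbf w$ for the corresponding variables and $S_1(\mathbf w,\theta)$ for the sum of their scores.

By (3), there are two further disjoint sets of $k$ indices. In each, let $k$ scalar coordinates vary, chosen so that the sum of the scores has an invertible derivative with respect to them. Call these coordinates $\zeta$ and $\zeta'$, and let $S_2(\zeta,\theta)$ be the sum of the scores of the first set. Hold all remaining coordinates fixed.

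Solving $F=\theta$ for $\zeta'$ gives a Nash germ $\nu(\mathbf w,\zeta,\theta)$. The likelihood equation shows that

$$\nu(\mathbf w,\zeta,\theta)=R_\theta\big(S_1(\mathbf w,\theta)+S_2(\zeta,\theta)\big),\tag{5}$$

where $R_\theta$ is a local biholomorphism depending holomorphically on $\theta$. Differentiating at $\zeta=\zeta^\circ$, we get

$$\partial_{\mathbf w}S_1=\partial_\zeta S_2(\zeta^\circ,\theta)\,(\partial_\zeta\nu)^{-1}\partial_{\mathbf w}\nu .$$

Hence $E(z,\theta)=C(\theta)B(z,\theta)$, with $C$ analytic and invertible near $F(\mathbf z^\circ)$ and $B$ Nash. By analyticity, the entries of $B=C^{-1}E$ satisfy the same polynomial equations for all $z\in Z$. Let $\Delta(z,\theta)$ be the product of the leading coefficients and discriminants of their minimal polynomials.

Choose $\theta^*$ near $F(\mathbf z^\circ)$ such that Lemma 2 applies and $\Delta(\cdot,\theta^*)\not\equiv0$, and shift it to $0$. Choose $\mathbf z^\circ$ afresh by Lemma 4, with $F(\mathbf z^\circ)=0$ and all $\Delta(z_j^\circ,0)\ne0$. The construction of (5) applies at this new point. The matrix $E$ continues along every path on which $\Delta(z,0)\ne0$, and so does $s$, by integration in $z$. Every such path therefore lifts to $X$.

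*Step 2: inverting the sum of Taylor polynomials.* Let $\Sigma(\mathbf w)=m^{-1}\sum_{j\in I}J(w_j)$. Choose an $N$-dimensional affine subspace $Y$ through $\mathbf w^\circ$ on which $\Sigma$ is locally invertible. For small $c\in A-A$, define $\gamma(c)\in Y$ by

$$\Sigma(\gamma(c))=\Sigma(\mathbf w^\circ)+c.\tag{6}$$

We extend $\gamma$ by doubling, a device from Weierstrass's theory of algebraic addition theorems.

Define the Nash germ $\kappa(\mathbf w,\theta)$ by $\nu(\mathbf w^\circ,\kappa,\theta)=\nu(\mathbf w,\zeta^\circ,\theta)$. By (5),

$$\nu(\mathbf w,\kappa(\mathbf w,\theta),\theta)=R_\theta\big(2S_1(\mathbf w,\theta)-S_1(\mathbf w^\circ,\theta)+S_2(\zeta^\circ,\theta)\big).$$

So if $\mathbf w=\gamma(c)$, then $\mathbf w'=\gamma(2c)$ is characterized in $Y$ by

$$\nu(\mathbf w',\zeta^\circ,\theta)-\nu(\mathbf w,\kappa(\mathbf w,\theta),\theta)=O(|\theta|^{r}).$$

This is a finite system of Nash equations in $(\mathbf w,\mathbf w')$. It has rank $N$ in $\mathbf w'$, because composition with $R_\theta$ acts invertibly on Taylor polynomials and $\Sigma$ has rank $N$ on $Y$. Therefore the map $\Lambda:\gamma(c)\mapsto\gamma(2c)$ is Nash.

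We have $\gamma(c)=\Lambda^n(\gamma(2^{-n}c))$ for every $n$. On any given ball about $0$ in $A-A$, the map $c\mapsto\gamma(2^{-n}c)$ is holomorphic for large $n$, and it is open near $0$. Hence the coordinates of $\gamma$ are algebraic over the meromorphic functions on that ball. So are the germs $1/\Delta(\gamma_j(c),0)$, $j\in I$.

All these germs thus continue along any path in the ball that starts at $0$ and then avoids the zeros of one nonzero holomorphic function. By Step 1, the continuation of $\gamma$ lifts to $X^N$, and (6) persists.

*Step 3: the lift.* By (3), there are disjoint sets $I,I'$ of $N$ indices each whose union omits an index. Let $\gamma,\gamma'$ be the corresponding inverses. Let $a(t)$ be the path of Lemma 5 for $a^\circ=\sigma_m(\mathbf z^\circ)$. For a small $e\in A-A$, put

$$c_\pm(t)=\tfrac12\{a(t)-a^\circ\}\pm te .$$

By (T), for almost every $e$, $\gamma$ continues along $c_+$ and $\gamma'$ continues along $c_-$. Move the two groups accordingly and leave the other points fixed. By (6), $\sigma_m(\mathbf x(t))=a(t)$, and $\sigma_m$ is a submersion in each group at $t=1$. Lemma 5 gives $(P_r)$. $\square$

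For $k=1$ and $r=5$, the count is $5+5+1$. Two groups of five imputations steer the likelihood to the collision. The eleventh ensures, in Step 2 of Lemma 5, that the collision is isolated.

**Proof of Theorem 2.** A formula in $z$ is also a formula in logarithmic coordinates, so we work in the coordinates of (C2). Fix a prime $r>\max(4,D)$. We prove $(P_r)$ for all large $m$.

We use the following device twice. Let $\Phi$ be a continuous map from a connected manifold to a normed space. Suppose two sequences lie in a compact set, and their averages of $\Phi$ converge to $\phi_0$ and $\phi_1$. For $j\le m$, move the $j$-th point of the first sequence to the $j$-th point of the second during the time interval $[(j-1)/m,j/m]$, staying in a fixed compact set. As $m\to\infty$, the average of $\Phi$ at time $t$ converges uniformly to $(1-t)\phi_0+t\phi_1$.

*Step 1: reduction to periodic imputations.* Choose a small closed real ball $K\subset U$ about $\theta_0$ and a convex open neighbourhood $\mathcal U$ of $\int s\,dP$ in $C^1(K)$. We can do this so that every gradient field in $\mathcal U$ has exactly one zero in $K$, which is interior and is a nondegenerate maximum. Fix $b\ge m_r$ so large that the average score of $z_1,\dots,z_b$ lies in $\mathcal U$.

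Let $\Delta(z,\theta)$ be the product of the leading coefficients and discriminants of the minimal equations supplied by (C2). By Lemma 4, we can perturb $(z_1,\dots,z_b)$ to a point $\mathbf w\in Z^b$ with these properties:

- its average score lies in $\mathcal U$;
- at its maximizer $\theta^*$, Lemma 2 applies and $\Delta(\cdot,\theta^*)\not\equiv0$;
- $\sigma_b$ is a submersion at $\mathbf w$.

Shift $\theta^*$ to $0$. Apply the device with $\Phi(z)=s(z,\cdot)\in C^1(K)$. For large $m$, it shows that $F_m$ continues to the configuration that repeats $w_1,\dots,w_b$ periodically.

*Step 2: the convex hull of $J(X)$ is $A$.* Otherwise the hull lies in a real half-space of $A$. Then there is a complex linear functional $\lambda$ such that $h=\lambda\circ J$ is nonconstant and $\operatorname{Re}h$ is bounded above on $X$.

Let $\Omega=\{z\in\mathbb C^d:\Delta(z,0)\ne0\}$. As before, $E$ and $s$ continue along every path in $\Omega$. Since $E$ has finitely many branches, $dh$ is single valued on a finite connected cover $\Omega'$ of $\Omega$. Its periods are purely imaginary, for otherwise repeating a loop in one direction or the other would make $\operatorname{Re}h$ unbounded above. Thus $\operatorname{Re}h$ is single valued on $\Omega'$.

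The maximum of $\operatorname{Re}h$ over the sheets is plurisubharmonic and bounded above on $\Omega$. It extends to $\mathbb C^d$, and so it is constant. Hence $\operatorname{Re}h$ attains its maximum on $\Omega'$. This forces $h$ to be constant, a contradiction.

*Step 3: the lift.* Let $a(t)$ be the path of Lemma 5 for $a^\circ=\sigma_b(\mathbf w)$. Put $n=\lfloor m/(2b)\rfloor$ and $m'=m-nb$.

By Step 2, each vertex of the polygon $2a(t)-a^\circ$ is a finite convex combination of values of $J$. It is therefore the limit of the averages of $J$ along a sequence in a finite subset of $X$. For the first vertex we use the periodic sequence. Apply the device to each edge. This moves the last $m'$ points along a path $\mathbf x'(t)$ such that

$$\sigma_{m'}(\mathbf x'(t))\to2a(t)-a^\circ\quad\text{uniformly in }t.$$

Move the first $n$ copies of $\mathbf w$ together, along a path $\mathbf w(t)$ satisfying

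$$\sigma_b(\mathbf w(t))=\frac{m\,a(t)-m'\sigma_{m'}(\mathbf x'(t))}{nb}.$$

The right side lies in $A$ and tends uniformly to $a^\circ$. For large $m$, a local section of $\sigma_b$ therefore provides $\mathbf w(t)$, and $\mathbf w(t)\to\mathbf w$ uniformly.

The combined path satisfies $\sigma_m(\mathbf x(t))=a(t)$ exactly, and two of the copies serve as $I$ and $I'$. Along the short segment from $\mathbf w$ to $\mathbf w(0)$, the average score stays uniformly close to that of $\mathbf w$ on a complex ball about $0$. It therefore has a unique and nondegenerate zero near $0$. So the continuation of $F_m$ reaches the germ that equals $0$ at $\mathbf x(0)$. Lemmas 5 and 1 complete the proof. $\square$

## 4 Pooling Result

A different kind of closed form allows arbitrary analytic functions but limits the number of summations. A *pooling scheme of length $q$* for an M-step $F$ is a representation

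$$t_i=\frac1m\sum_{j=1}^mg_i(z_j;t_1,\dots,t_{i-1})\quad(i=1,\dots,q),\qquad F=h(t_1,\dots,t_q),$$

valid on some nonempty open subset of $O$. Here $h$ is analytic, and each $g_i$ is a real analytic scalar function on the product of $Z$ with an open set. The functions may depend on $m$ and $y$. Thus each completed data set may be revisited, and each new summary may depend on those already pooled.

Liu and Ihler (2014) relate the asymptotic error of combining local ML estimates in one round to the departure from a full exponential family. Luo and Tsitsiklis (1991) bound the number of smooth messages needed to solve a polynomial equation interactively. The next theorem concerns exact, interactive pooling for a general likelihood.

**Theorem 3.** *Assume (C1). If an M-step for some $m\ge2q+1$ has a pooling scheme of length $q$, then the order is at most $q$. Conversely, if the order is at most $q$, every M-step has a pooling scheme of length $q$.*

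Adaptivity therefore saves nothing over the sufficient statistics. In a model of infinite order, at least $m/2$ averages are needed.

**Proof.** For the converse, take $g_i=T_i$ and use the implicit function theorem.

For the direct part, shrink $O$ so that the maps $(t_1,\dots,t_i)$ and $(t_1,\dots,t_i,F)$ have constant rank for every $i$. Let $\omega_i$ denote $\omega_\phi$ for $\phi=g_i(\cdot\,;t)$, with $t$ held at its current value. By the chain rule, $\omega_1,\dots,\omega_i$ and $dt_1,\dots,dt_i$ have the same span.

Let $W_\tau$ be spanned by the $g_i(\cdot\,;\tau)$ and the components of $s(\cdot,h(\tau))$. By (2) and $F=h(t)$, Lemma 3 applies. Together with (C1), it shows that $F$ is a submersion.

Fix $\mathbf z^\circ\in O$ and put $\tau=t(\mathbf z^\circ)$. Let $\lambda$ be a finite real linear combination of point evaluations on $Z$ that annihilates the constants and all the $g_i(\cdot\,;\tau)$. Put $f(\theta)=\lambda\,\ell(\cdot,\theta)$. Let $M_i$ be the germ at $\mathbf z^\circ$ of the manifold $\{t_1=\tau_1,\dots,t_i=\tau_i\}$.

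We show by downward induction that $f\circ F$ is constant on $M_i$. This is clear for $i=q$. Assume it for $i$, and assume that $M_{i-1}\neq M_i$. For $\mathbf z\in M_{i-1}$, define

$$\mathcal S(\mathbf z)=dF\big(\ker dt_1\cap\dots\cap\ker dt_i\big).$$

This is a subspace of $\mathbb R^k$ of constant dimension.

If $c\perp\mathcal S(\mathbf z)$, then $c^TdF$ is a combination of $\omega_1,\dots,\omega_i$. By (2) and Lemma 3, $c^TH^{-1}s(\cdot,F)$ is a constant plus a combination of $g_1,\dots,g_i$. On $M_{i-1}$, the arguments $t_1,\dots,t_{i-1}$ of these functions are fixed at $\tau$. Applying $\lambda$ gives $c^TH^{-1}\nabla f(F)=0$. Hence

$$H^{-1}\nabla f(F(\mathbf z))\in\mathcal S(\mathbf z).$$

Choose a smooth vector field $\mathbf v$ on $M_{i-1}$ with $dt_i(\mathbf v)=1$. Because $H$ is definite, we can add to it a smooth field in $\ker dt_1\cap\dots\cap\ker dt_i$ so that $dF(\mathbf v)$ is $H$-orthogonal to $\mathcal S(\mathbf z)$. Then

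$$\mathbf v(f\circ F)=(H^{-1}\nabla f)^TH\,dF(\mathbf v)=0 .$$

The flow lines starting in $M_i$ fill $M_{i-1}$, which completes the induction.

Thus $f\circ F$ is constant near $\mathbf z^\circ$. Since $F$ is a submersion, $f$ is constant on an open set, and so on $\Theta$. This holds for every such $\lambda$. Therefore each difference $\ell(\cdot,\theta)-\ell(\cdot,\theta')$ lies in the span of $1,g_1(\cdot\,;\tau),\dots,g_q(\cdot\,;\tau)$, and the order is at most $q$. $\square$

All three theorems use the fact that the stationary point is a maximum, and they fail for saddle points. Take $\ell=v(u-z^{(1)})+\log(u-z^{(2)})$ with $\theta=(u,v)$. This function satisfies (C1) and (C2) and has infinite order. Yet for every $m$ its nondegenerate stationary point is given by two rational averages:

$$u=\frac1m\sum_jz_j^{(1)},\qquad v=-\frac1m\sum_j\frac1{u-z_j^{(2)}} .$$

Analyticity cannot simply be dropped either, since a location density with a piecewise quadratic logarithm has a piecewise rational M-step. The theorems concern exact formulas, and do not assert that numerical maximization is difficult. We do not know the best bound in Theorem 1 for $k\ge2$, or whether Theorem 2 holds with a bound depending only on $k$ and $D$.
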